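\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Approximating Mixed Stackelberg Strategies for Intrusion Detection:\\
Polylogarithmic Loss Bounds and Unique Games Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the graph security game of Lin, Zhang, Zhang, Chan, and Xue, a defender randomizes over
sensor configurations, and an attacker who sees only the distribution selects routes. They
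proved that computing an optimal mixed Stackelberg strategy is NP-hard. We study how well such
a strategy can be approximated. Suppose that the optimum loses at most a fraction
$\varepsilon$ of the defender's payoff range and that an algorithm may use $\beta\ge1$ times
the resources. Under the Unique Games Conjecture, it is NP-hard to distinguish this case from
one in which the enlarged resources still leave a loss of
$\Omega(\log^{-\lfloor\beta\rfloor}(1/\varepsilon))$. This holds with one source, one target,
and two sensing types of unit cost. Conversely, suppose that the defender's rewards for
detection are at least a constant fraction of its penalties. For one resource constraint and
every nonintegral $\beta>1$, a randomized polynomial time algorithm then matches the lower
bound up to a constant factor. With $D$ constraints and $\beta>D$ it attains exponent
$\lceil\beta\rceil-D$, and within an exact cardinality budget it attains exponent $1/2$.
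\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A defender with few sensors can protect a network better by hiding where they are active.
Lin et al.~\cite{lin} model this as a game on a graph. The defender commits to a distribution
over resource-feasible configurations, and the attacker then picks routes whose probabilities
of escaping detection multiply along the edges. Their main complexity result
\cite[Theorem~5.2]{lin} states that both best response problems and the computation of a mixed
strong Stackelberg equilibrium (SSE) are NP-hard. Their algorithms for the game are heuristics
without approximation guarantees.

The hardness of the SSE in \cite{lin} comes from \textsc{Knapsack}, so its hard instances admit
a fully polynomial approximation scheme. This leaves open the question that matters for
deployment. If some mixed strategy detects almost every intrusion, how close can an efficient
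algorithm come, and how much do extra resources help?

Washburn and Wood~\cite{ww} solve the path game against one inspector by a minimum cut. For
richer graph games, earlier work proves NP-hardness of best responses \cite{jain,guo} and of
exact equilibria \cite{cerny}. Dahan et al.~\cite{daj} and Matuschke~\cite{mat} turn marginal
probabilities into random sets that hit paths, which controls the cost in expectation. If the
attacker observes the configuration, the problem with one target is a form of shortest path
interdiction. That problem is NP-hard to approximate within a factor below two \cite{kha}, and
Lee~\cite{lee} excludes every constant factor under the Unique Games Conjecture, even with a
larger budget. These statements do not bound the value of a hidden mixed strategy, because the
path that they give the attacker depends on the configuration. A gap between $\varepsilon$ and
$1/\log(1/\varepsilon)$ was proved for almost satisfiable Horn formulas by Guruswami and
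Zhou~\cite{gz}.

Our two bounds describe the same mechanism. A loss of about $2^{-L}$ can be achieved by placing
perfect sensors so that every remaining route meets $L$ weak ones. An algorithm can instead
spend the budget on one random cut, which the attacker passes at a weak point with probability
about $1/L$. Each further whole budget buys one more cut. The reduction shows that fractions of
a budget do not improve the exponent.

The contributions of this paper are as follows.
\begin{enumerate}[leftmargin=2.2em,itemsep=0.25em]
\item We strengthen \cite[Theorem~5.2(iii)]{lin} to a gap. Under the Unique Games Conjecture,
for every $\beta\ge1$ and every small constant $\varepsilon$, it is NP-hard to distinguish loss
at most $\varepsilon$ within the budget from loss
$\Omega(\log^{-\lfloor\beta\rfloor}(1/\varepsilon))$ with $\beta$ times the budget
(Theorem~\ref{thm:hard}). The case $\beta=1$ is the problem of \cite{lin}.

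\item We give a randomized rounding algorithm for general-sum instances with any number of
sources and targets (Theorem~\ref{thm:alg}). When detection rewards are at least a constant
fraction of the penalties, it has loss $O(\log^{-k}(1/\varepsilon))$ for $D$ resource
constraints and $\beta>k+D-1$. It has loss $O(\log^{-1/2}(1/\varepsilon))$ within an exact
cardinality budget.

\item Under these assumptions, the two bounds agree up to a constant factor for one resource
constraint and every nonintegral $\beta>1$ (Theorem~\ref{thm:tight}).
\end{enumerate}
A recent preprint \cite{oai} presents a proof of the Unique Games Conjecture, and with that
result the NP-hardness becomes unconditional. We keep the conjecture as an explicit hypothesis
and use it only as the starting point of a reduction.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:hard} gives the lower bound,
Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:rel} compares them. The
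reduction and its two analytic lemmas are proved in the appendices.

\section{System Model and Player Strategies}
\label{sec:model}

The game is that of \cite{lin}. We add notation for enlarged resources and for the defender's
loss.

\subsection{Defender Strategies}

An undirected graph $G=(\mathcal V,\mathcal E)$ has disjoint sets of sources $\mathcal S$ and
targets $\mathcal T$, and each target can be reached from a source. Edge $e$ supports a set
$\mathcal H_e$ of sensing actions, and action $h$ has detection probability $\rho_h$. A
configuration $z$ contains at most one action per edge. It is feasible if its total cost is at
most $B_D$, its total server load is at most $C_{\rm srv}$, and its false alarm probability
$1-\prod_{h\in z}(1-p_h^{\rm fa})$ is at most $\bar P_{\rm fa}$. All data are rational.

After a logarithm, the third constraint is additive as well. Let $D\in\{1,2,3\}$ be the number
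of constraints imposed. Let $\mathbf c_h\ge\mathbf 0$ be the vector of the fractions of these
$D$ resources that $h$ uses. Its false alarm entry is
$\ln(1-p_h^{\rm fa})/\ln(1-\bar P_{\rm fa})$. For $\beta\ge1$, define
\[
 \mathcal X_\beta=\Bigl\{z:\sum_{h\in z}\mathbf c_h\le\beta\mathbf 1\Bigr\},
 \qquad \mathcal X=\mathcal X_1 .
\]
Thus $\mathcal X$ is the feasible set, and a member of $\mathcal X_\beta$ exceeds each of the
original limits by a factor of at most $\beta$. A \emph{cardinality budget} is the single
constraint $|z|\le B_D$, with $B_D$ a positive integer.

\subsection{Attacker Strategies and Utilities}

A route $r$ is a simple path from a source to a target. Its non-detection probability $q_r(z)$
is the product of $1-\rho_h$ over the actions of $z$ on $r$. For a distribution $\sigma$ over
configurations, put
\[
 \bar q_r(\sigma)=\E_{z\sim\sigma}\,q_r(z),\qquad
 q_t(\sigma)=\max\{\bar q_r(\sigma):r\text{ ends at }t\}.
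\]
The attacker observes $\sigma$ and chooses at most one route per target. A detected attack on
$t$ pays $U_D^d(t)>0$ to the defender and $U_A^d(t)<0$ to the attacker. An undetected one pays
$U_D^u(t)<0$ and $U_A^u(t)>0$. Omitted targets pay zero, and payoffs add over targets.

Write $\Delta_D=U_D^d-U_D^u$, $\Delta_A=U_A^u-U_A^d$, and
$\vartheta_t=-U_A^d(t)/\Delta_A(t)\in(0,1)$. A best response attacks $t$ if
$q_t(\sigma)>\vartheta_t$, omits $t$ if $q_t(\sigma)<\vartheta_t$, and may do either at
equality. Every route that it uses attains $q_t(\sigma)$. Let $V_D^+(\sigma)$ and
$V_D^-(\sigma)$ be the largest and smallest defender payoffs over best responses. A mixed SSE
maximizes $V_D^+$ over the set $\Delta(\mathcal X)$ of distributions on $\mathcal X$.

\subsection{Normalized Loss}

The defender's payoff lies between $\sum_tU_D^u(t)$ and $\sum_tU_D^d(t)$. Define
\[
 \loss^\pm(\sigma)=\frac{\sum_tU_D^d(t)-V_D^\pm(\sigma)}{\sum_t\Delta_D(t)}\in[0,1],
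 \qquad
 \OPT=\min_{\sigma\in\Delta(\mathcal X)}\loss^+(\sigma).
\]
Then $\loss^+\le\loss^-$, and $\OPT$ is the loss of a mixed SSE. Put
\[
 \omega_t=\frac{\Delta_D(t)}{\sum_{t'}\Delta_D(t')},\qquad
 \kappa_t=\frac{U_D^d(t)}{\Delta_D(t)},\qquad \kappa=\min_t\kappa_t .
\]
Target $t$ contributes $\omega_tq_t(\sigma)$ to the loss if it is attacked and
$\omega_t\kappa_t$ if it is omitted. When $U_D^d=-U_D^u$, as in the \textsc{Knapsack} reduction
of \cite{lin}, we have $\kappa=1/2$. Throughout, $\log$ has base two.

\section{Computational Complexity of Approximation}
\label{sec:hard}

A unique game has disjoint vertex sets $U,U'$, a label set $[R]$, and a multiset of constraints
$(v,u,\varphi)$ with $v\in U$, $u\in U'$, and $\varphi$ a permutation of $[R]$. A labeling
$\Lambda$ satisfies the constraint if $\varphi(\Lambda(u))=\Lambda(v)$. The value is the
largest fraction of constraints satisfied by one labeling. The Unique Games Conjecture
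(UGC)~\cite{khot} states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to
distinguish value at least $1-\zeta$ from value at most $\zeta$.

Call an instance \emph{elementary} if it has one source, one target, a cardinality budget, at
most one supported action per edge, and detection probabilities in $\{1/2,1\}$.

\begin{proposition}
\label{prop:red}
For every $\beta\ge1$ there is $c_0\in(0,1/2)$ such that, for every integer $L\ge2$, there is
$\zeta>0$ with the following property. For each fixed $R$, a polynomial time algorithm maps a
unique game with $R$ labels to an elementary instance and an explicit distribution $\mu$ on its
routes, such that:
\begin{enumerate}[label=(\roman*)]
\item if the value is at least $1-\zeta$, some $z\in\mathcal X$ has $q_r(z)\le2^{-L}$ for all
routes $r$;
\item if the value is at most $\zeta$, every $z\in\mathcal X_\beta$ has
$\E_{r\sim\mu}\,q_r(z)\ge c_0L^{-\lfloor\beta\rfloor}$.
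\end{enumerate}
\end{proposition}
\begin{proof}
The full reduction is in Appendix~\ref{app:red}. It rests on the lemmas of
Appendices~\ref{app:inc} and~\ref{app:test}.
\end{proof}

In the reduction, each vertex carries a vector of levels in $\{0,\dots,L\}$. A \emph{gate}
moves a few coordinates from $0$ directly to $L$ and supports a perfect sensor. A
\emph{detour} makes the same change in distribution through moves of size one and supports a
weak sensor. A defender who knows a good labeling watches one coordinate and so forces $L$
monitored detours.

Without such a labeling, the attacker follows a random walk that takes detours at a rate $p$ of
order $1/L$. With constant probability the walk has at most $\lfloor\beta\rfloor$ monitored
gates, and one expects detours to replace all of them with probability about
$p^{\lfloor\beta\rfloor}$. The difficulty is that a detour changes the rest of the walk. We
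spread the step lengths over many scales and show that the attacker's continuation value then
barely notices the change.

\begin{theorem}
\label{thm:hard}
Assume the UGC. For every $\beta\ge1$ there is $c>0$ such that, for every sufficiently small
fixed rational $\varepsilon>0$, it is NP-hard to distinguish the following cases, even for
elementary instances with $U_D^d=-U_D^u=1$:
\begin{enumerate}[label=(\roman*)]
\item some $\sigma\in\Delta(\mathcal X)$ has $\loss^-(\sigma)\le\varepsilon$;
\item every $\sigma\in\Delta(\mathcal X_\beta)$ has
$\loss^+(\sigma)\ge c\log^{-\lfloor\beta\rfloor}(1/\varepsilon)$.
\end{enumerate}
Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm outputs,
with probability at least $2/3$ on every instance in case (i), an explicit strategy that
violates (ii).
\end{theorem}
\begin{proof}
Let $k=\lfloor\beta\rfloor$ and apply Proposition~\ref{prop:red} with
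$L=\lceil\log(2/\varepsilon)\rceil$. For $\varepsilon\le1/4$ we have
$L\le2\log(1/\varepsilon)$, and we take $c=2^{-k}c_0$. Set $U_A^d=-\varepsilon/4$ and
$U_A^u=1-\varepsilon/4$, so that $\vartheta_t=\varepsilon/4$.

If the unique game has value at least $1-\zeta$, play the empty configuration with probability
$\varepsilon/2$ and the configuration of part (i) otherwise. Then
$\varepsilon/2\le q_t\le\varepsilon$. Every best response attacks, and the loss is at most
$\varepsilon$. If the value is at most $\zeta$, every $\sigma\in\Delta(\mathcal X_\beta)$
satisfies $q_t(\sigma)\ge\E_\mu\bar q_r(\sigma)\ge c_0L^{-k}$. Case (ii) follows because
$\loss^+(\sigma)\ge\min\{q_t(\sigma),1/2\}$.

For the last claim, run the algorithm and accept if its output lies in
$\Delta(\mathcal X_\beta)$ and has $\E_\mu\bar q_r(\sigma)<c_0L^{-k}$. This test takes
polynomial time because $\mu$ is explicit. Every strategy that violates (ii) passes it, and no
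strategy passes it when the value is at most $\zeta$.
\end{proof}

\section{Rounding Algorithm for the Mixed Stackelberg Game}
\label{sec:alg}

The algorithm solves one linear program and needs no best response oracle.

\begin{theorem}
\label{thm:alg}
Suppose that an instance and a rational $\varepsilon$ with $\OPT\le\varepsilon\le\kappa/2$ are
given. In each of the following cases, a randomized polynomial time algorithm outputs, with
probability at least $2/3$, an explicit strategy $\sigma$ with the stated properties.
\begin{enumerate}[label=(\roman*)]
\item For a fixed integer $k\ge1$ and a fixed $\beta>k+D-1$, we have
$\sigma\in\Delta(\mathcal X_\beta)$ and $\loss^-(\sigma)=O(\log^{-k}(\kappa/\varepsilon))$. The
implied constant depends only on $k$, $D$, and $\beta$.
\item For a cardinality budget, we have $\sigma\in\Delta(\mathcal X)$ and
$\loss^-(\sigma)=O(\log^{-1/2}(\kappa/\varepsilon))$, with an absolute constant.
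\end{enumerate}
\end{theorem}

In case (ii), put $k=1$. Let $L=\lfloor\frac13\log(\kappa/\varepsilon)\rfloor$, so that
$\varepsilon/\kappa\le e^{-2L}$. Every loss is at most one, so we may assume that $L$ exceeds
any fixed constant. We discard actions that are infeasible on their own. We may also assume
that the $\mathbf c_h$ are rational. Indeed, rounding them down by a factor close to one keeps
the optimum feasible, and the strict inequality $\beta>k+D-1$ absorbs that factor.

\subsection{Linear Formulation}

Let $w_h=-\ln(1-\rho_h)\in[0,\infty]$, and choose rational numbers $\hat w_h$ with
$\min\{w_h,L\}\le\hat w_h\le\min\{2w_h,L\}$. Consider
\begin{equation}
\label{eq:lp}
\begin{aligned}
 \min_{x,d}\quad&\sum_t\omega_t(L-d_t)\\
 \text{s.t.}\quad
 &|d_u-d_v|\le\sum_{h\in\mathcal H_e}x_h\hat w_h,\qquad\sum_{h\in\mathcal H_e}x_h\le1,
 &&\forall e=\{u,v\}\in\mathcal E,\\
 &\sum_hx_h\mathbf c_h\le\mathbf 1,\qquad x\ge0,\qquad0\le d\le L,\qquad d_s=0,
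 &&\forall s\in\mathcal S.
\end{aligned}
\end{equation}

\begin{lemma}
\label{lem:lp}
The value of \eqref{eq:lp} is at most $e^{-L}$, and $\sum_t\omega_t\vartheta_t\le e^{-2L}$.
\end{lemma}
\begin{proof}
Let $\sigma^\star$ be the defender strategy of a mixed SSE. An attacked target has
$\vartheta_t\le q_t(\sigma^\star)$, and an omitted target contributes at least $\omega_t\kappa$
to the loss. Hence
\[
 \sum_t\omega_t\max\{q_t(\sigma^\star),\vartheta_t\}\le\varepsilon/\kappa\le e^{-2L}.
\]
Set $x_h=\Pr_{\sigma^\star}[h\in z]$ and give edge $e$ the length
$\sum_{h\in\mathcal H_e}x_h\hat w_h$. Let $d_v$ be the distance from $\mathcal S$ to $v$,
truncated at $L$. This solution is feasible. The length of a route $r$ is at least
\[
 \E_{z\sim\sigma^\star}\min\{-\ln q_r(z),L\}\ge L-e^L\bar q_r(\sigma^\star),
\]
because $\min\{y,L\}\ge L-e^{L-y}$. Thus $L-d_t\le e^Lq_t(\sigma^\star)$, and the objective is
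at most $e^{-L}$.
\end{proof}

Fix an optimal solution $(x,d)$, and call $t$ \emph{protected} if $d_t\ge L-1$. The other
targets have total weight at most $e^{-L}$.

\subsection{Random Barriers}

The \emph{join} of several configurations keeps, on each edge, one of their actions of largest
detection probability. Call $h$ \emph{weak} if $\hat w_h<\sqrt L$. A \emph{barrier} is the join
of two independent random configurations.
\begin{enumerate}[leftmargin=2.2em]
\item The first is a threshold cut, as in \cite{mat}. For each edge $e=\{u,v\}$ with
$d_u\le d_v$, divide $[d_u,d_v)$ into intervals $I_h$, $h\in\mathcal H_e$, of length at most
$x_h\hat w_h$. Draw $\ell$ uniformly from $[0,L-1)$ and put $z'=\{h:\ell\in I_h\}$.
\item The second, $z''$, is drawn independently on each edge. It contains each weak action $h$
of that edge with probability $x_h/2$, these events being disjoint.
\end{enumerate}

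\begin{lemma}
\label{lem:barrier}
A barrier $z$ satisfies $\E\sum_{h\in z}\mathbf c_h\le\frac{L}{L-1}\mathbf 1$. Every route $r$
to a protected target satisfies $\E\,q_r(z)^{1/k}=O(1/L)$, with a constant that depends only on
$k$.
\end{lemma}
\begin{proof}
A weak action is selected with probability at most $x_h(\sqrt L/(L-1)+1/2)\le x_h$. Any other
action is selected with probability at most $x_hL/(L-1)$. This proves the first claim.

Let $\gamma=1/(4k)$, so that $(1-\rho_h)^{1/(2k)}\le e^{-\gamma\hat w_h}$. Put
$M=\sum x_h(1-e^{-\gamma\hat w_h})$, summed over the weak actions on $r$. Independence across
edges gives $\E\,q_r(z'')^{1/(2k)}\le e^{-M/2}$.

The value of $d$ goes from $0$ to at least $L-1$ along $r$, so the intervals on $r$ cover
$[0,L-1)$. Hence $z'$ always contains an action on $r$. Using $ye^{-y}\le1-e^{-y}$, we get
\[
 \E\,q_r(z')^{1/(2k)}
 \le e^{-\gamma\sqrt L}+\sum_{h\text{ weak, on }r}\frac{x_h\hat w_h}{L-1}e^{-\gamma\hat w_h}
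 \le e^{-\gamma\sqrt L}+\frac{M}{\gamma(L-1)}.
\]
Finally, $q_r(z)\le\sqrt{q_r(z')q_r(z'')}$ and $Me^{-M/2}\le1$. Therefore
$\E\,q_r(z)^{1/k}\le e^{-\gamma\sqrt L}+1/(\gamma(L-1))$.
\end{proof}

\subsection{Meeting the Resource Limits}

The limits must hold for every realized configuration. We enforce them by conditioning.

\begin{lemma}
\label{lem:fit}
Let $\beta_0>k+D-1$. There is $p_0=p_0(k,D,\beta_0)>0$ such that any independent, identically
distributed vectors $\mathbf a_1,\dots,\mathbf a_k\in\mathbb R_{\ge0}^D$ with mean at most
$\mathbf 1$ satisfy $\Pr[\sum_i\mathbf a_i\le\beta_0\mathbf 1]\ge p_0$.
\end{lemma}
\begin{proof}
Choose $\eta\in(0,1)$ with $(k+D-1)(\frac1{1-\eta}+\eta)\le\beta_0$. Fix an integer
$n\ge\max\{k+D-1,2D^3/\eta^4\}$ and take $n$ independent copies. By Markov's inequality, all
their entries are at most $D/\eta$ with probability at least $(1-\eta)^n$. Given this event, the
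copies remain independent and have mean at most $\frac1{1-\eta}\mathbf 1$. By Chebyshev's
inequality, their average is then at most $(\frac1{1-\eta}+\eta)\mathbf 1$ with conditional
probability at least $1/2$.

In that case, maximize $\sum_iy_i$ over $y\in[0,1]^n$ subject to
$\sum_iy_i\mathbf a_i\le\beta_0\mathbf 1$. A constant vector shows that the optimum is at least
$k+D-1$. An optimal vertex has at most $D$ fractional entries, and their sum is less than $D$.
So at least $k$ entries equal one, and some $k$ of the copies have sum at most
$\beta_0\mathbf 1$. A union bound over the $k$-subsets gives
$p_0=(1-\eta)^n/(2\binom nk)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For part (i), let $z$ be the join of $k$ independent barriers $z_1,\dots,z_k$. Then
$q_r(z)\le\prod_iq_r(z_i)^{1/k}$, so Lemma~\ref{lem:barrier} gives $\E\,q_r(z)=O(L^{-k})$ on
every route to a protected target. Fix $\beta_0\in(k+D-1,\beta)$. For large $L$ we have
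$\beta_0L/(L-1)\le\beta$, so Lemma~\ref{lem:fit} gives $\Pr[z\in\mathcal X_\beta]\ge p_0$. Let
$\sigma_0$ be the law of $z$ given $z\in\mathcal X_\beta$. Conditioning multiplies the bound by
at most $1/p_0$. Thus $\bar q_r(\sigma_0)=O(L^{-k})$ on these routes.

For part (ii), let $\eta=L^{-1/2}$ and condition one barrier on $|z|\le(1+\eta)B_D$. By Markov's
inequality, this event has probability at least $1-\frac{L}{(L-1)(1+\eta)}\ge\eta/4$. If
$|z|>B_D$, keep a uniformly random subset of size $B_D$. The first sensor that would have
detected the attacker is dropped with probability at most $\eta$. The resulting law $\sigma_0$
therefore has $\bar q_r(\sigma_0)\le O(1/(\eta L))+\eta=O(L^{-1/2})$ on routes to protected
targets.

In either case, draw $O(|\mathcal E|L^{2k})$ independent samples from $\sigma_0$ by rejection
sampling. Routes have at most $2^{|\mathcal E|}$ distinct edge sets. By Hoeffding's inequality,
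with probability at least $0.9$ the empirical distribution preserves every $\bar q_r$ within
$L^{-k}$. Stopping at ten times a polynomial bound on the expected sampling time adds failure
probability at most $0.1$.

Let $\sigma$ play the empty configuration with probability $L^{-k}$ and the empirical
distribution otherwise. Every target with $\vartheta_t<L^{-k}$ is attacked in every best
response. By Lemma~\ref{lem:lp}, the targets that are unprotected or have
$\vartheta_t\ge L^{-k}$ have total weight at most $e^{-L}+L^ke^{-2L}$. Each remaining target
contributes $\omega_tq_t(\sigma)$, where $q_t(\sigma)$ is $O(L^{-k})$ in case (i) and
$O(L^{-1/2})$ in case (ii).
\end{proof}

\section{Relations Between the Upper and Lower Bounds}
\label{sec:rel}

\begin{theorem}
\label{thm:tight}
Assume the UGC and $\mathrm{NP}\ne\mathrm{RP}$. Fix a nonintegral $\beta>1$ and
$\kappa_0\in(0,1/2]$. Consider instances with one resource constraint, $\kappa\ge\kappa_0$, and
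$\OPT\le\varepsilon$. As $\varepsilon\to0$, the smallest loss that a randomized polynomial time
algorithm can guarantee with an explicit strategy in $\Delta(\mathcal X_\beta)$ is
\[
 \Theta\bigl(\log^{-\lfloor\beta\rfloor}(1/\varepsilon)\bigr),
\]
under both strong and pessimistic tie-breaking.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:alg}(i) with $D=1$ and $k=\lfloor\beta\rfloor<\beta$. The lower bound is
Theorem~\ref{thm:hard}, whose instances have $D=1$ and $\kappa=1/2$.
\end{proof}

Under the same assumptions on complexity and payoffs, the best exponent for $D$ constraints and
any $\beta>D$ lies between $\lceil\beta\rceil-D$ and $\lfloor\beta\rfloor$. For an exact
cardinality budget it lies between $1/2$ and $1$.

The lower bound also applies to simultaneous play. With one target, the attacker's mixed Nash
payoff is its minimax value \cite[Lemma~6.1]{lin}. In the proof of Theorem~\ref{thm:hard}, that
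value is $\max\{0,\min_\sigma q_t(\sigma)-\varepsilon/4\}$. It is at most $\varepsilon$ when the
unique game is almost satisfiable, and at least
$c\log^{-\lfloor\beta\rfloor}(1/\varepsilon)-\varepsilon/4$ when the unique game has small value.

\section{Conclusion}

Under the UGC, the hardness of mixed Stackelberg defense is not a matter of numerical
precision. An optimal loss of $\varepsilon$ can be guaranteed efficiently only up to an inverse
power of $\log(1/\varepsilon)$, even with any fixed multiple of the resources. For one resource,
comparable defender payoffs, and a nonintegral multiple, the power is the number of whole
budgets available. The exact power remains open at integral multiples, including $\beta=1$, and
for several resources.

\appendix

\section{An Increment Inequality for Functions with Small Influences}
\label{app:inc}

Auxiliary symbols such as $h$, $d$, and $x$ are reused with new meanings in the appendices. We
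need some standard facts about product spaces \cite[Chapters~8 and~10]{od}.

Let $\pi$ be a distribution on a finite set $\Omega$. A function $f$ on $(\Omega^R,\pi^R)$ has
an orthogonal Efron--Stein decomposition $f=\sum_{S\subseteq[R]}f_S$. Let $D_jf=f-\E_jf$, where
$\E_j$ averages over coordinate $j$. Define
\[
 \Inf_j(f)=\|D_jf\|_2^2,\qquad I(f)=\sum_j\Inf_j(f)=\sum_S|S|\,\|f_S\|_2^2 .
\]
Resampling coordinate $j$ changes $f$ by $2\Inf_j(f)$ in mean square. Let $T_\theta$ be the
operator that resamples each coordinate independently with probability $\theta$. It multiplies
$f_S$ by $(1-\theta)^{|S|}$. Since $(1-\theta)^{-2d}\ge1+\theta d$,
\begin{equation}
\label{eq:diss}
 \theta\,I(T_\theta f)\le\|f\|_2^2-\|T_\theta f\|_2^2 .
\end{equation}
If all atoms of $\pi$ are at least $\alpha$, the hypercontractivity theorem gives
$\|T_\theta f\|_q\le\|f\|_2$ whenever $q>2$ and $1-\theta\le(q-1)^{-1/2}\alpha^{1/2-1/q}$. For
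every $\theta>0$, this holds for some $q=q(\alpha,\theta)\in(2,4]$.

The next proof uses a discrete form of the reverse Poincar\'e inequality \cite{bgl} and a
special case of the moment inequalities of \cite{bblm}. We derive both directly.

\begin{lemma}
\label{lem:inc}
Let all atoms of $\pi$ be at least $\alpha$, and let $0<h\le\theta\le\alpha\le1/2$. Let the
pairs $(Y_j,Y_j')$, $j\in[R]$, be independent and identically distributed, with both marginals
$\pi$ and $\Pr[Y_j\ne Y_j']\le h$. If $f:\Omega^R\to[0,1]$ has all influences at most
$\tau\le1$, then
\[
 \E\bigl(f(Y)-f(Y')\bigr)^4
 \le C\sum_S\min\{1,\theta|S|\}^2\|f_S\|_2^2+Ch\Bigl(\frac h\theta+\tau^{c}\Bigr)I(f),
\]
where $C$ depends only on $\alpha$, and $c>0$ depends only on $\alpha$ and $\theta$.
\end{lemma}
\begin{proof}
Let $g=T_\theta f$, $Kg(y)=\E[g(Y')\mid Y=y]$, and $Z=g(Y')-Kg(Y)$. Then
\[
 f(Y')-f(Y)=(f-g)(Y')+Z+(Kg-g)(Y)+(g-f)(Y).
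\]
All four terms lie in $[-1,1]$, so
\begin{equation}
\label{eq:four}
 \E\bigl(f(Y)-f(Y')\bigr)^4\le64\bigl(2\|f-g\|_2^2+\|Kg-g\|_2^2+\E Z^4\bigr).
\end{equation}

\paragraph{The quadratic terms.}
We have $1-(1-\theta)^{|S|}\le\min\{1,\theta|S|\}$. The operator $K$ is a tensor power of a
Markov operator that preserves $\pi$ and leaves each state with probability at most $h/\alpha$.
The latter equals $(1-h/\alpha)\mathrm{Id}+(h/\alpha)K'$ for a Markov operator $K'$ that
preserves $\pi$. It is therefore an $L^2$ contraction within $2h/\alpha$ of the identity. It
follows that $K$ preserves each Efron--Stein subspace and that
$\|Kg_S-g_S\|_2\le\min\{2,2h|S|/\alpha\}\|f_S\|_2$. Since $h\le\theta$, both quadratic terms in
\eqref{eq:four} are covered by the first term of the lemma.

\paragraph{Single coordinate changes.}
Write $y^{j\to l}$ for $y$ with coordinate $j$ set to $l$. Put
$\gamma_j(y)=\max_l(g(y^{j\to l})-g(y))^2$. Fix $y$ and maximizers $l_j$. Let $P_l$ be the
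distribution that outputs $l$ with probability $1-\theta$ and a sample from $\pi$ otherwise.
Under $\prod_jP_{y_j}$, the functions $\psi_j=P_{l_j}/P_{y_j}-1$ of the separate coordinates are
independent and have mean zero. Their second moments are at most $2/(\alpha\theta)$, and
$g(y^{j\to l_j})-g(y)=\E[f\psi_j]$. Bessel's inequality gives
\begin{equation}
\label{eq:point}
 \sum_j\gamma_j(y)\le\frac2{\alpha\theta}\qquad\text{for every }y.
\end{equation}
Also $\gamma_j(y)\le4\max_l|D_jg(y^{j\to l})|^2$, so
$\E\gamma_j^i\le4^i\alpha^{-1}\E|D_jg|^{2i}$ for $i=1,2$. Since $|D_jg|\le1$,
hypercontractivity gives $\E|D_jg|^4\le\E|D_jg|^q\le\Inf_j(f)^{q/2}$. With $c=q/2-1$, we obtain
\begin{equation}
\label{eq:gam}
 \sum_j\E\gamma_j\le\frac4\alpha I(f),\qquad
 \sum_j\E\gamma_j^2\le\frac{16}\alpha\tau^cI(f).
\end{equation}

\paragraph{The fourth moment.}
Given $Y$, let $Y''$ be an independent copy of $Y'$. Obtain $Z_j$ from $Z$ by replacing $Y_j'$
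with $Y_j''$, and put $V=\sum_j(Z-Z_j)^2$. Conditionally on $Y$, the variable $Z$ has mean zero,
and the Efron--Stein inequality gives
\[
 \E Z^2\le\tfrac12\E V,\qquad
 \Var(Z^2)\le\sum_j\E(Z^2-Z_j^2)_+^2\le4\E[Z^2V]\le\tfrac12\E Z^4+8\E V^2 .
\]
Hence $\E Z^4\le17\,\E V^2$, and this remains true after averaging over $Y$.

Now $V\le\sum_j\mathbf 1[Y_j''\ne Y_j']\gamma_j(Y')$. Conditionally on $Y'$ alone, these
indicators are independent and have means at most $2h/\alpha$. By \eqref{eq:point} and
\eqref{eq:gam},
\[
 \E V^2\le\frac{4h^2}{\alpha^2}\E\Bigl(\sum_j\gamma_j\Bigr)^2+\frac{2h}\alpha\sum_j\E\gamma_j^2
 \le\frac{32}{\alpha^4}\,h\Bigl(\frac h\theta+\tau^c\Bigr)I(f).
\]
Substitution in \eqref{eq:four} completes the proof.
\end{proof}

\section{The Attacker's Random Walk}
\label{app:test}

Fix an integer $L\ge2$ and rational numbers $p,\xi\in(0,1/2]$. Let $\Omega=\{0,\dots,L\}$ and
$\alpha=\xi/(L+1)$. For an integer $J\ge1$ to be chosen, put $N=\lceil J2^J/\alpha^2\rceil$.

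\paragraph{Layers.}
Let $P(i)$ be the distribution on $\{0,\dots,J-1\}$ proportional to $2^{-i}$. Put
$m=\sum_iP(i)2^i$, so that $P(i)=2^{-i}m/J$. Start at $N$, and from any $b>0$ move to
$\max\{b-2^i,0\}$ with probability $P(i)$. In increasing order, the visited layers are
$0=a_0<\dots<a_n=N$.

Let $F(a)>0$ be the probability that $a$ is visited, and let $F(a,b)$ be the probability that
$a<b$ are consecutive. Since $F(0)=F(N)=1$, the increasing sequence is a Markov chain with
transition probabilities $F(a,b)/F(a)$. Wald's identity gives $m\,\E n\le N+2^J\le2N$. Put
$\delta=\xi m/N$, so that
\begin{equation}
\label{eq:steps}
 \delta\,\E n\le2\xi .
\end{equation}

\paragraph{States.}
Let $\pi_a$ give mass $\alpha$ to every element of $\Omega$, additional mass $(1-\xi)(1-a/N)$ to
$0$, and additional mass $(1-\xi)a/N$ to $L$. If $F(a,b)>0$, put
$h_{ab}=(1-\xi)(b-a)/N\le\alpha$ and define two couplings of $\pi_a$ with $\pi_b$:
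\begin{itemize}
\item the \emph{gate} coupling $\nu^0_{ab}$ puts mass $h_{ab}$ on $(0,L)$;
\item the \emph{detour} coupling $\nu^1_{ab}$ puts mass $h_{ab}$ on $(l,l+1)$ for each
$0\le l<L$.
\end{itemize}
In both couplings, the remaining mass lies on the diagonal.

The \emph{ideal walk} starts in layer $0$ with a state drawn from $\pi_0^R$. From layer $a<N$
and state $X$, it draws the next layer $b$. Independently, it chooses type $\iota=1$ with
probability $p$ and type $\iota=0$ otherwise. It draws $Y$ from the conditional law given $X$
under $(\nu^\iota_{ab})^R$. Its new state $X^+$ is obtained by resampling each coordinate of $Y$
from $\pi_b$ with probability $\delta$. Given the layers and types, the $R$ coordinate
trajectories are independent and identically distributed, and the state in layer $a$ has law
$\pi_a^R$.

\paragraph{Profiles.}
A \emph{profile} $g$ consists of $[0,1]$-valued functions $g^\iota_{ab}$ on the product spaces
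$(\nu^\iota_{ab})^R$. Given the walk, each step is \emph{hit} independently with probability
$g^\iota_{ab}(X,Y)$. Let $A_0$ and $A_1$ be the expected numbers of gate hits and detour hits.
The \emph{survival weight} is the product of a factor $0$ for each gate hit and a factor $1/2$
for each detour hit. Its expectation is denoted by $\Phi(g)$.

\begin{lemma}
\label{lem:test}
For all $L,p,\xi$ as above and every $\epsilon_0\in(0,1)$, there are $J$ and $\tau\in(0,1)$ with
the following property. For all integers $R,k\ge1$, every profile whose functions have all
influences at most $\tau$ satisfies
\[
 \Phi(g)\ge\Bigl(\frac p2\Bigr)^k\Bigl(1-\frac{A_0}{k+1}-2pA_0-A_1\Bigr)-\epsilon_0(2A_0+1).
\]
\end{lemma}
\begin{proof}
Let $f_a(x)$ be the expected survival weight of the remaining steps from layer $a$ and state
$x$. Thus $f_N=1$ and $\Phi(g)=\E f_0$. Put $\tilde f_b=T_\delta f_b$. Norms and influences in
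layer $b$ refer to $\pi_b^R$.

We generate each step by first drawing $b$ and then both candidates, independently given $X$.
These are a gate endpoint $Y$ with its hit indicator $H$, and a detour endpoint $Y'$ with its
hit indicator $H'$. The type then selects one of them. Put
$\Gamma=|\tilde f_b(Y)-\tilde f_b(Y')|$.

\paragraph{Total influence of the continuation values.}
Ignoring the hit in the current step can only increase the survival weight. Jensen's inequality
therefore gives $F(a)\|f_a\|_2^2\le\sum_bF(a,b)\|\tilde f_b\|_2^2$. Sum this over $a<N$ and use
$\sum_aF(a,b)=F(b)$. Together with \eqref{eq:diss}, this yields
\begin{equation}
\label{eq:energy}
 \delta\sum_{b>0}F(b)I(\tilde f_b)
 \le\sum_{b>0}F(b)\bigl(\|f_b\|_2^2-\|\tilde f_b\|_2^2\bigr)
 \le\|f_N\|_2^2-\|f_0\|_2^2\le1 .
\end{equation}

\paragraph{Individual influences.}
Start the walk in layer $a$ with law $\pi_a^R$, and fix its layers and types. Averaged over the
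hits, the survival weight is a product of at most $N$ factors of the form $1-g^0$ or $1-g^1/2$.
Replace the whole trajectory of coordinate $j$ by an independent copy. Each factor changes by at
most $\sqrt{2\tau}$ in $L^2$, so the product changes by at most $N\sqrt{2\tau}$. Now take the
conditional expectation given only the two initial states. This shows that
$\Inf_j(\tilde f_a)\le\Inf_j(f_a)\le N^2\tau$. We will choose $\tau<N^{-2}$.

\paragraph{Averaging over scales.}
Given that $b>0$ is visited, the preceding layer is $a=\max\{b-2^i,0\}$ with $i$ drawn from $P$.
Given also $i$, the pairs $(Y_j,Y_j')$ are independent and identically distributed with both
marginals $\pi_b$. They disagree with probability at most
$(L+1)h_{ab}\le h_i:=(L+1)2^i/N$. Apply Lemma~\ref{lem:inc} to $\tilde f_b$ with $h_i$ and
$\theta_i=\sqrt J\,h_i$. The choice of $N$ ensures that $\theta_i\le\alpha$. For every integer
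$d\ge1$,
\[
 \sum_i2^{-i}\min\{1,\theta_id\}^2
 =\theta_0d\sum_i\min\Bigl\{\theta_id,\frac1{\theta_id}\Bigr\}\le4\theta_0d .
\]
Since $P(i)=2^{-i}m/J$, the mean of $\Gamma^4$ on the step into $b$ is at most
\[
 C\,h_0\,m\bigl(5J^{-1/2}+(N^2\tau)^c\bigr)I(\tilde f_b).
\]
Here $C$ depends only on $\alpha$, and $c>0$ depends only on $\alpha$ and $J$. We have
$h_0m/\delta=1/\alpha$, so \eqref{eq:energy} gives
\begin{equation}
\label{eq:jump}
 \E\sum_{\rm steps}\Gamma^4\le\frac C\alpha\bigl(5J^{-1/2}+(N^2\tau)^c\bigr)\le\epsilon_0^4 .
\end{equation}
The last inequality is arranged by choosing first $J$ large and then $\tau$ small.

\paragraph{Replacing hit gates by detours.}
Conditionally on the current layer and state,
\[
 f_a(X)=\E\bigl[(1-p)(1-H)\tilde f_b(Y)+p(1-H'/2)\tilde f_b(Y')\bigr].
\]
Use $1-H'/2\ge(1-H)(1-H')+H/2$ and
$\frac p2H\tilde f_b(Y')\ge(1-p)\frac p2H\tilde f_b(Y)-H\Gamma$. This gives
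\[
 f_a(X)\ge\E\bigl[(1-p)(p/2)^H\tilde f_b(Y)+p(1-H)(1-H')\tilde f_b(Y')-H\Gamma\bigr].
\]
Define a multiplier $M\in[0,1]$ by $M=(p/2)^H$ on a gate step and $M=(1-H)(1-H')$ on a detour
step. The last inequality then reads $f_a(X)\ge\E[Mf_b(X^+)-H\Gamma]$. Multiply it by the
product of the earlier multipliers and telescope along the walk:
\[
 \Phi(g)\ge\E\prod_{\rm steps}M-\E\sum_{\rm steps}H\Gamma .
\]

The type of a step is independent of $H$, so $\E\sum H=A_0/(1-p)\le2A_0$. Since
$H\Gamma\le\epsilon_0H+\epsilon_0^{-3}\Gamma^4$, inequality \eqref{eq:jump} bounds the
subtracted term by $\epsilon_0(2A_0+1)$.

By Markov's inequality, there are more than $k$ gate hits with probability at most $A_0/(k+1)$.
Some detour step has $H=1$ with probability at most $2pA_0$, and some detour step has $H'=1$
with probability at most $A_1$. Outside these three events, $\prod M\ge(p/2)^k$. This proves the
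lemma.
\end{proof}

\section{Proof of Proposition~\ref{prop:red}}
\label{app:red}

The composition with a unique game and the decoding of influential coordinates follow the
method of Khot, Kindler, Mossel, and O'Donnell~\cite{kkmo}. Layered product graphs with short
and long edges were used for interdiction by Lee~\cite{lee}.

\begin{proof}
Let $k=\lfloor\beta\rfloor$. Choose a rational $\eta\in(0,1/2)$, depending only on $\beta$, such
that $\beta'=(1+3\eta)\beta$ satisfies
\begin{equation}
\label{eq:eta}
 1-\frac{\beta'}{k+1}\ge(6\beta'+3)\eta .
\end{equation}
Set
\[
 p=\frac{\eta^2}L,\qquad\lambda=\Bigl(\frac p2\Bigr)^k,\qquad
 \xi=\frac{\eta^2\lambda}{12},\qquad\epsilon_0=\eta\lambda .
\]
Lemma~\ref{lem:test} supplies $J$ and $\tau$, and hence $N$ and $\delta$. Put
$\zeta=\eta\delta\tau^2/(8N^2)\le\delta$. None of these numbers depends on $R$.

\paragraph{Construction.}
Create a source $s$, a target $t$, and vertices $(u,a,x)$ for $u\in U\cup U'$, $0\le a\le N$,
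and $x\in\Omega^R$. Write $(x\circ\varphi)_j=x_{\varphi(j)}$. We define a random walk from $s$
to $t$.

Let $v$ be the endpoint in $U$ of a uniformly random constraint. Independently, run the ideal
walk. Move from $s$ to $(v,0,X)$, where $X$ is the initial state. Consider an ideal step from
$a$ to $b$ of type $\iota$, with states $X,Y,X^+$. Draw a fresh uniformly random constraint
$(v,u,\varphi)$ at $v$. Obtain $(\hat X,\hat Y)$ from $(X,Y)$ by independently resampling each
coordinate pair from $\nu^\iota_{ab}$ with probability $\delta$. Then traverse
\[
 (v,a,X)\ \to\ (u,a,\hat X\circ\varphi)\ \to\ (u,b,\hat Y\circ\varphi)\ \to\ (v,b,X^+).
\]
After the last step, move to $t$. The middle move above is a gate if $\iota=0$ and a detour if
$\iota=1$. All other moves are \emph{connectors}.

A \emph{link} consists of one of these three kinds and an unordered pair of endpoints that occur
together with positive probability. Its weight $W(e)$ is its expected number of traversals,
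multiplied by
\[
 1\ \text{for a gate},\qquad 1/\eta\ \text{for a detour},\qquad
 1/(\eta\lambda)\ \text{for a connector}.
\]
Let $n_0$ be the number of links and put $Q=\lceil n_0/\eta\rceil$. Replace each link $e$ by
$\lceil QW(e)\rceil$ internally disjoint paths of length two, called its copies. One edge of
each copy supports one sensing action of unit cost. Its detection probability is $1/2$ on a
detour and $1$ otherwise. Set $B_D=\lfloor(1+3\eta)Q\rfloor$.

At each traversal the walk chooses a fresh uniformly random copy. Erasing its cycles gives a
route, whose law is $\mu$. The numbers $L,N,R$ are constants. Hence the graph has polynomial
size, there are polynomially many possible walks, and their rational probabilities can be
computed in polynomial time.

\paragraph{If the value is at least $1-\zeta$, one configuration protects every route.}
Let $\Lambda$ satisfy at least a fraction $1-\zeta$ of the constraints. Give $(u,a,x)$ the level
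$x_{\Lambda(u)}$, give $s$ the level $0$, and give $t$ the level $L$. Place sensors on all copies
of every link whose endpoints have different levels. A detour changes the level by at most one.
A route that avoids all perfect sensors must therefore meet at least $L$ sensors on detours.
Thus $q_r\le2^{-L}$ for every route.

We bound the total weight of the monitored links. In a step of type $\iota$, the pair
$(\hat X,\hat Y)$ has law $(\nu^\iota_{ab})^R$, independently of the constraint. The level
changes with probability $h_{ab}$ on a gate and $Lh_{ab}$ on a detour. The numbers $h_{ab}$ sum
to less than one along every walk. Hence the monitored gates have weight at most $1$, and the
monitored detours have weight at most $pL/\eta=\eta$.

The connectors at $s$ and $t$ each change the level with probability at most $\xi$. The two
connectors of a step change it only if the constraint is violated or coordinate $\Lambda(v)$ is
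resampled. Their probabilities of doing so are at most $\zeta+\delta$ and $\zeta+2\delta$. By
\eqref{eq:steps}, the monitored connectors have weight at most
\[
 \frac{2\xi+5\delta\,\E n}{\eta\lambda}\le\frac{12\xi}{\eta\lambda}=\eta .
\]
The number of sensors is at most $(1+2\eta)Q+n_0\le(1+3\eta)Q$. It is an integer, so it is at
most $B_D$.

\paragraph{If the value is at most $\zeta$, few profiles have an influential coordinate.}
Fix $z\in\mathcal X_\beta$, and let $z(e)$ be the fraction of the copies of link $e$ that carry
a sensor. For $u\in U'$, let $z^\iota_{u,ab}(x,y)$ be this fraction for the link of type $\iota$
between $(u,a,x)$ and $(u,b,y)$. Say that a move is hit if its copy carries a sensor. Given $v$
and the ideal walk, the middle moves are hit independently, according to the profile
\[
 g^\iota_{v,ab}(x,y)=\E_{(u,\varphi)}
 \bigl[(T_\delta z^\iota_{u,ab})(x\circ\varphi,y\circ\varphi)\bigr].
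\]
The expectation is over a random constraint at $v$, and $T_\delta$ acts on $(\nu^\iota_{ab})^R$.

Call $v$ \emph{bad} if some function in $g_v$ has a coordinate of influence greater than $\tau$,
and label a bad $v$ by such a coordinate $j$. For $u\in U'$, list all coordinates with influence
at least $\tau/2$ on one of the at most $2N^2$ functions $T_\delta z^\iota_{u,ab}$. By
\eqref{eq:diss}, each of these functions has total influence at most $1/\delta$. The list
therefore has at most $4N^2/(\delta\tau)$ entries. Label $u$ by a uniformly random entry, and
label all remaining vertices arbitrarily.

Influence is convex and at most one. For a bad $v$, at least a fraction $\tau/2$ of its
constraints therefore have $\varphi^{-1}(j)$ in the list of $u$. The expected fraction of
satisfied constraints is at least $\Pr[v\text{ is bad}]\,\delta\tau^2/(8N^2)$. This is at most
$\zeta$, so $\Pr[v\text{ is bad}]\le\eta$.

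\paragraph{The random route survives.}
We have $\sum_eW(e)z(e)\le|z|/Q\le\beta'$. Hence the expected numbers of hits on gates, detours,
and connectors are at most $\beta'$, $\eta\beta'$, and $\eta\lambda\beta'$, respectively.

Erasing cycles only removes sensors from the walk. If no connector is hit, the non-detection
probability of the route is therefore at least the survival weight. Thus
\[
 \E_{r\sim\mu}\,q_r(z)\ge\E_v\Phi(g_v)-\eta\lambda\beta' .
\]
Lemma~\ref{lem:test} applies to every $v$ that is not bad. Its right side is at most $\lambda$,
so it also holds for a bad $v$ after $\lambda$ is subtracted from that side. Average over $v$,
and use $p\le\eta$ and \eqref{eq:eta}:
\[
 \E_{r\sim\mu}\,q_r(z)
 \ge\lambda\Bigl(1-\frac{\beta'}{k+1}-2\eta\beta'-\eta\beta'-\eta\Bigr)
 -\eta\lambda(2\beta'+1)-\eta\lambda\beta'
 \ge\eta\lambda .
\]
Finally, $\eta\lambda=c_0L^{-k}$ with $c_0=\eta(\eta^2/2)^k$, which depends only on $\beta$.
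\end{proof}

\end{document}
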